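# A POLYNOMIAL ALGORITHM FOR COUNTING ALL FACES AND FLAGS OF A BOUNDED BASE POLYHEDRON FROM ITS VERTICES

Claude

*Autonomous unpublished manuscript*

**Abstract** Counting the facets of a polytope given by its vertices is #P-hard. We show that, for the bounded base polyhedron of a submodular function on $n$ elements, the number of faces of each dimension can be computed deterministically in time polynomial in $n$ and the number of vertices. No non-degeneracy assumption is needed. The same holds for any prescribed flag number, any prescribed coefficient of the cd-index, and the toric $h$-vector. The degree of our polynomial bound is large. Face counting is #P-hard for unbounded base polyhedra and for intersections of two bounded ones, even when the vertices are given.

## 1. Introduction

Let $N=\{1,\dots,n\}$, and let $f:2^N\to\mathbf R$ be *submodular* with $f(\emptyset)=0$, so that $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq N$. Its *base polyhedron*

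$$\mathrm B(f)=\{x\in\mathbf R^N \mid x(X)\le f(X)\ (X\subseteq N),\ x(N)=f(N)\}\tag{1.1}$$

is a polytope, also called a generalized permutohedron. We write $V$ for its vertex set. For $S=\{s_1<\dots<s_r\}\subseteq\{0,\dots,n-1\}$, the *flag number* $\varphi_S$ is the number of chains $F_1\subset\dots\subset F_r$ of faces of $\mathrm B(f)$ with $\dim F_j=s_j$. In particular, $\varphi_{\{d\}}$ is the number of $d$-dimensional faces.

Zhan [15] showed that $V$ can be listed in $O(n^3|V|)$ time, however degenerate $\mathrm B(f)$ may be. The other faces cannot be listed in time polynomial in $n$ and $|V|$, since a base polyhedron with $n(n-1)$ vertices can have $2^n-2$ facets. We ask whether they can be *counted* in such time.

For a simple polytope, counting faces is easy. Orient the edges by a generic linear function. A vertex with $j$ outgoing edges is then the source of exactly $\binom jd$ faces of dimension $d$. With degeneracy, even counting the facets from the vertices is #P-hard, by polarity from results of Dyer [6] and Linial [10].

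We prove that this obstacle disappears for base polyhedra. In time polynomial in $n$ and $|V|$, our algorithm constructs rational matrices $M_0,\dots,M_{n-1}$, a row vector $\alpha$ and a column vector $\beta$ such that

$$\varphi_S=\alpha M_{s_1}M_{s_2}\cdots M_{s_r}\beta\qquad\text{for every } S.\tag{1.2}$$

Thus the whole flag vector, which has exponentially many entries, has a representation of polynomial size (Theorem 4.7). The toric $h$-vector and each coefficient of the cd-index can be read from it (Corollary 4.8).

We assume a value oracle for $f$, and count an oracle call, an addition or a comparison of values as one step. The list $V$ may be given instead, since $f(X)=\max_{v\in V}v(X)$. The result includes the following cases.

(1) The face and flag numbers of the spanning tree polytope of a connected graph are computable in time polynomial in the numbers of edges and spanning trees.

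(2) Those of any matroid base polytope are computable in time polynomial in the numbers of elements and bases. For matroids and integer polymatroids of fixed rank, this is polynomial in $n$.

The closest earlier results that we know concern special classes. Postnikov, Reiner and Williams [11] expressed the face numbers of *simple* base polyhedra through the posets at their vertices. Kim [9] computed the cd-index for matroids of rank two. Ferroni and Schröter [7] gave a formula for the face numbers of *split* matroid polytopes. They also point out that face numbers are not valuations. This separates the problem from lattice point counting, which De Loera, Haws and Köppe [4] solved in fixed rank by triangulating the cones at the vertices.

Our proof has three parts. First, we reduce flag counting to counting certain *pairs* of linear orders that give the same vertex. Second, we divide the orders giving one vertex into polynomially many classes, each controlled by $O(\log|V|)$ elements. Third, we show that the counting process for a pair of classes stays in a vector space of polynomial dimension, although it can have exponentially many states.

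## 2. Definitions and Preliminaries

We write $\chi_X$ for the characteristic vector of $X$. For a linear order $w$ of $N$, define $v^w(i)=f(X+i)-f(X)$, where $X$ is the set of elements preceding $i$ in $w$. The set of linear extensions of a poset $P$ is denoted by $L(P)$. A *cover pair* $(a,b)$ satisfies $a\prec b$ with no element strictly between.

**Theorem 2.1** ([3], [8, Section 3]): *The vertices of $\mathrm B(f)$ are the vectors $v^w$. If $g\in\mathbf R^N$ is nondecreasing along $w$, then $v^w$ minimizes $g\cdot x$ over $\mathrm B(f)$. For each vertex $v$, the sets $X$ with $v(X)=f(X)$ are the ideals of a poset $P_v$ on $N$, and $v^w=v$ if and only if $w\in L(P_v)$.*

Faces are nonempty unless stated otherwise. For a face $F$, put $c(F)=n-\dim F$, and let $F(g)$ be the face of $F$ on which $g\cdot x$ is minimum.

**Theorem 2.2** ([8, Section 3], [11, Section 3]): *Every face $G$ of $\mathrm B(f)$ determines a partition of $N$ into $c(G)$ blocks such that $g\cdot x$ is constant on $G$ if and only if $g$ is constant on each block. For faces $G\subseteq F$, there is a partial order on the blocks of $G$ such that $F(g)=G$ if and only if $g$ is constant on these blocks and strictly increasing along this order.*

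In particular, $F(g)$ depends only on the comparisons between the entries of $g$. Moreover, for $m\ge1$,

$$\Omega_{F,G}(m)=|\{g\in\{0,\dots,m-1\}^N\mid F(g)=G\}|$$

is the strict order polynomial of a poset with $c(G)$ elements. Its degree is at most $n$, and order polynomial reciprocity [13, Section 3.15] gives

$$\Omega_{F,G}(-1)=(-1)^{c(G)}.\tag{2.1}$$

## 3. A Counting Algorithm

**Pieces.** Fix a vertex $v$ and write $\prec$ for the order of $P_v$. For $w\in L(P_v)$ and each non-minimal element $b$, let $\tau_w(b)$ be the last element of $\{a\mid a\prec b\}$ in $w$. Let $C$ be the image of $\tau=\tau_w$. For each non-maximal $i\notin C$, put

$$U_i=\{\tau(b)\mid i\prec b\}\subseteq C,$$

and let $\sigma_w(i)$ be the first element of $U_i$ in $w$.

Each pair $(\tau,\sigma)$ that arises in this way defines a *piece* of $v$ with *core* $C$. The piece is the digraph $H$ on $N$ with the following arcs:

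- (a) $\tau(b)\to b$, for each non-minimal $b$;
- (b) $a\to\tau(b)$, whenever $a\in C$, $a\prec b$ and $a\ne\tau(b)$;
- (c) $i\to\sigma(i)$, and $\sigma(i)\to u$ for all $u\in U_i-\sigma(i)$, for each non-maximal $i\notin C$.

An element outside $C$ has at most one entering arc and at most one leaving arc, and their other ends lie in $C$. Let $L(H)$ be the set of linear orders of $N$ in which every arc of $H$ points forward.

**Two orders.** Let $\omega=\omega_1\cdots\omega_\ell$ be a word in the letters $\mathsf A$ and $\mathsf D$. On $\{0,1\}^\ell$, let $<^+$ be the lexicographic order. Let $<^-$ be the lexicographic order after complementing the bits in all positions $j$ with $\omega_j=\mathsf D$.

An *assignment* $x$ gives each $i\in N$ a string $x_i\in\{0,1\}^\ell$. Sorting $N$ by these strings under $<^+$ and under $<^-$ gives two linear orders $w^+(x)$ and $w^-(x)$. In both, ties are broken by the natural order of $N$.

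**State vectors.** Fix two pieces $H^+,H^-$ of the same vertex, possibly equal. From now on, for such a pair, $C$ denotes the union of their cores. Let $E$ be the disjoint union of their arc sets, each arc carrying the sign of its piece. It is partitioned into the set $E_0$ of arcs inside $C$ and the sets $E_i$ of arcs incident to $i$, for $i\notin C$. Here $|E_i|\le4$.

An assignment *respects* an arc $a\to b$ of sign $\pm$ if $x_a\le^\pm x_b$. The arc is *tied* if $x_a=x_b$. Let $T(x)$ be the set of tied arcs. Take a vector space with an orthonormal basis $e_T$ $(T\subseteq E)$. Given strings $x_C=(x_a)_{a\in C}$, define

$$\Phi(\omega,x_C)=\sum_x e_{T(x)},\tag{3.1}$$

where $x$ runs over the extensions of $x_C$ to $N$ that respect all arcs. For the empty word, this vector is $e_E$.

The strings outside $C$ are chosen independently, so

$$\Phi(\omega,x_C)=u_0\otimes\bigotimes_{i\notin C}u_i.\tag{3.2}$$

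Here $u_0$ is zero if an arc of $E_0$ is not respected, and otherwise is the unit vector of the set of tied arcs in $E_0$. For $T\subseteq E_i$, the entry $u_i(T)$ counts the strings $x_i$ that respect $E_i$ and tie exactly the arcs of $T$.

We always store vectors in the form (3.2), as a subset of $E_0$ and at most $n$ vectors of length at most 16. The inner product of two stored vectors is the product of the inner products of their factors.

For a letter $\lambda$ and $y\in\{0,1\}^C$, define a linear map by

$$\Lambda_{\lambda,y}\,e_T=\sum_g e_{T\cap T(g)}.$$

The sum is over the extensions $g\in\{0,1\}^N$ of $y$ that respect the arcs of $T$, as assignments for the one-letter word $\lambda$. An arc that is respected and not tied remains so when bits are appended. Hence

$$\Lambda_{\lambda,y}\Phi(\omega,x_C)=\Phi(\omega\lambda,x_Cy),\tag{3.3}$$

where $x_Cy$ appends $y_a$ to each $x_a$. The map $\Lambda_{\lambda,y}$ acts on each factor of (3.2) separately.

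Define a linear functional $\eta$ by $\eta(e_T)=1$ if every arc $a\to b$ in $T$ has $a<b$ as integers, and $\eta(e_T)=0$ otherwise. It too can be evaluated factor by factor.

**Interpolation.** Let $\mu_0,\dots,\mu_n$ be the Lagrange coefficients for which $q(-1)=\sum_t\mu_tq(2^t)$ for all polynomials $q$ of degree at most $n$. For $0\le d<n$, define a polynomial in two noncommuting variables by

$$p_d(X,Y)=(-1)^{n-d}\Bigg(\prod_{\substack{0\le j<n\\ j\ne d}}\frac{Y-2^{n-j}}{2^{n-d}-2^{n-j}}\Bigg)\sum_{t=0}^n\mu_tX^t.\tag{3.4}$$

**An Algorithm: counting the faces and flags of a base polyhedron**

**Input:** A submodular function $f:2^N\to\mathbf R$.

**Output:** $\alpha,\beta,M_0,\dots,M_{n-1}$ satisfying (1.2).

**Step 0:** List the vertices $v$ and their posets $P_v$ as in [3], [15]. No later step uses $f$.

**Step 1:** List the pieces of each vertex by backtracking. Choose the values of $\tau$, and then of $\sigma$, one at a time. Reject a choice if the precedences required so far, together with $P_v$, contain a directed cycle.

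**Step 2:** For each vertex and each ordered pair $(H^+,H^-)$ of its pieces, do the following.

- **2-1:** Start a list with $e_E$. Apply every $\Lambda_{\lambda,y}$ to every listed vector, and append each image that lies outside the span of the current list. Test this with Gram matrices. Stop when all listed vectors have been processed.
- **2-2:** With the list as a basis, compute the matrices of $\sum_y\Lambda_{\mathsf A,y}$ and $\sum_y\Lambda_{\mathsf D,y}$, the row vector of $\eta$, and the column vector of $e_E$.

**Step 3:** Form the direct sums $M_{\mathsf A}$ and $M_{\mathsf D}$ of the matrices from Step 2. Concatenate the row vectors into $\alpha$ and the column vectors into $\beta$. Output $\alpha$, $\beta$ and $M_d=p_d(M_{\mathsf A},M_{\mathsf D})$ for $0\le d<n$.

**(End)**

Step 2-1 is the usual span computation for weighted automata (see [14]), carried out on vectors in factored form.

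As an example, let $n\ge3$, let $f(N)=0$, and let $f(X)=1$ for every nonempty proper subset $X$. The vertices are $\chi_a-\chi_b$ $(a\ne b)$, and every such $X$ defines a facet. In the poset of $\chi_a-\chi_b$, the other $n-2$ elements form an antichain between $a$ and $b$. A piece is determined by the last element $c$ of this antichain, and its core is $\{a,c\}$. So this vertex has only $n-2$ pieces, although it lies on $2^{n-2}$ facets and comes from $(n-2)!$ orders.

## 4. The Validity of the Algorithm

We first connect the two orders with the faces. On the rational vector space with the faces of $\mathrm B(f)$ as a basis, define linear maps by

$$\mathsf A F=\sum_{g\in\{0,1\}^N}F(g),\qquad \mathsf D F=2^{c(F)}F,\qquad \varepsilon F=1.$$

The sums here are formal sums of faces.

**Lemma 4.1:** *The operator $p_d(\mathsf A,\mathsf D)$ sends each face to the sum of its $d$-dimensional faces.*

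**Proof.** Let $g_1,\dots,g_t\in\{0,1\}^N$. For small $\delta>0$, successive minimization gives

$$F(g_1)\cdots(g_t)=F\Big(\sum_j\delta^jg_j\Big)=F\Big(\sum_j2^{t-j}g_j\Big),$$

because the entries of the last two vectors compare in the same way. Hence $\mathsf A^tF=\sum_{G\subseteq F}\Omega_{F,G}(2^t)G$. By (2.1),

$$\sum_{t=0}^n\mu_t\mathsf A^tF=\sum_{G\subseteq F}(-1)^{c(G)}G.\tag{4.1}$$

At $Y=\mathsf D$, the product in (3.4) fixes the faces of dimension $d$ and annihilates all others. The factor $(-1)^{n-d}$ removes the sign. □

The right side of (4.1) is the antipode formula of Aguiar and Ardila [1]. The second order is what gives us access to $\mathsf D$, and hence to dimensions.

**Lemma 4.2:** *For every word $\omega$, the number of assignments $x$ with $v^{w^+(x)}=v^{w^-(x)}$ is $\varepsilon\,\omega_\ell\cdots\omega_1\mathrm B(f)$.*

**Proof.** Let $g_j\in\{0,1\}^N$ collect the $j$th bits of $x$. By Theorems 2.1 and 2.2, $v^{w^+(x)}$ is obtained by successively minimizing $g_1,\dots,g_\ell$ and $(1,2,\dots,n)$. The vertex $v^{w^-(x)}$ is obtained in the same way, except that $g_j$ is maximized when $\omega_j=\mathsf D$.

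Put $F_0=\mathrm B(f)$ and $F_j=F_{j-1}(g_j)$. If the linear function $g_j$ is constant on $F_{j-1}$ whenever $\omega_j=\mathsf D$, the two processes coincide. Otherwise, at the first failure they enter disjoint faces, so they end at different vertices.

We therefore count the sequences $g_1,\dots,g_\ell$ without a failure. At a letter $\mathsf A$, every $g_j$ is allowed. At a letter $\mathsf D$, exactly $2^{c(F_{j-1})}$ vectors are allowed, and each leaves the face unchanged. These are the actions of the two operators. □

Next we bound the number of pieces. A *staircase* of $P_v$ is a possibly empty set of cover pairs that can be numbered $(a_1,b_1),\dots,(a_r,b_r)$ so that

$$a_s\prec b_t\ \Longrightarrow\ s\le t.\tag{4.2}$$

The next proof is a vertex version of the classical unique matching argument for simultaneous exchanges (cf. [8]).

**Lemma 4.3:** *The poset $P_v$ has at most $|V|^2$ staircases.*

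**Proof.** By (4.2), the $a_s$ are distinct, and so are the $b_s$. A staircase is therefore a disjoint union of directed paths. Taking alternate pairs splits it into two staircases that are matchings. It suffices to map the staircases that are matchings injectively into $V$.

Take such a matching and contract its pairs in the digraph of $\prec$, discarding loops. The result is acyclic. Indeed, a cycle through just one contracted pair would give $a_s\prec c\prec b_s$ for some $c$. On a cycle through several pairs, each passage from pair $s$ to the next pair $t$ would give $a_s\prec b_t$, and so $s<t$.

Hence some $w\in L(P_v)$ has each $a_s$ immediately before $b_s$. Swap all these pairs, and let $u$ be the vertex of the new order. If $X$ is the set preceding $a_s$ in $w$, then $X$ is an ideal and $X+b_s$ is not. Thus

$$u(b_s)=f(X+b_s)-f(X)>v(b_s).$$

The coordinate $a_s$ decreases by the same amount, and the unmatched coordinates do not change. So $u$ determines the sets $\{a_s\}$ and $\{b_s\}$.

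These sets determine the matching. If $a_s\prec b_{\pi(s)}$ for all $s$ and some permutation $\pi$, then $s\le\pi(s)$ for all $s$, so $\pi$ is the identity. □

A *section* of a map $h:I\to K$ is a map $s$ from a subset of $h(I)$ to $I$ with $h(s(a))=a$. It is *full* if its domain is $h(I)$. The number of sections is $\prod_{a\in K}(1+|h^{-1}(a)|)$. The following argument is modeled on Dhar's burning algorithm [5].

**Lemma 4.4:** *Let $W_e$ $(e\in I)$ be a finite family of nonempty subsets of a finite set $K$. For a linear order $w$ of $K$, let $h_w(e)$ be the last element of $W_e$. One can choose a full section of each map of the form $h_w$ so that different maps receive different sections.*

**Proof.** Fix a numbering of $K$. Given $h=h_w$, list the elements of $K$ as follows. Call an unlisted element $a$ *ready* if $W_e-a$ is completely listed for every $e\in h^{-1}(a)$. Always append the ready element with the least number. The first unlisted element in $w$ is ready, so the process finishes. It produces an order $w'$ with $h_{w'}=h$.

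For $a\in h(I)$, choose as $s(a)$ an index $e\in h^{-1}(a)$ for which $W_e-a$ is completed last. At every stage, an unlisted $a$ is ready exactly when $s(a)$ is undefined or $W_{s(a)}-a$ is completely listed. The process can therefore be repeated from $s$ alone, so $s$ determines $w'$ and $h$. □

**Lemma 4.5:** *Each vertex $v$ has at most $|V|^4$ pieces $H$, and the sets $L(H)$ partition $L(P_v)$. For a piece with core $C$, let $m_a$ be the number of arcs between $a\in C$ and $N\setminus C$. Then*

$$2^{|C|}\le|V|^2,\qquad\prod_{a\in C}(1+m_a)\le|V|^4.\tag{4.3}$$

**Proof.** Let $H$ come from $(\tau,\sigma)$. Every $w\in L(P_v)$ with $(\tau_w,\sigma_w)=(\tau,\sigma)$ belongs to $L(H)$.

Conversely, let $w\in L(H)$, and let $a\prec b$ with $a\ne\tau(b)$. Then $a$ precedes $\tau(b)$, by (b) if $a\in C$ and by (c) otherwise. Together with (a), this gives $w\in L(P_v)$ and $\tau_w=\tau$. Now (c) gives $\sigma_w=\sigma$. This proves the partition statement.

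Let $s$ be a section of $\tau=\tau_w$. Each $(a,s(a))$ is a cover pair, because $a$ is the last predecessor of $s(a)$ in a linear extension. Number these pairs by the position of $a$ in $w$. If $a'\prec s(a)$, then $a'$ does not come after $a$. So the pairs form a staircase, which determines $s$. By Lemmas 4.3 and 4.4, there are at most $|V|^2$ maps $\tau$, and each satisfies

$$\prod_{a\in C}(1+|\tau^{-1}(a)|)\le|V|^2.\tag{4.4}$$

Now fix $\tau$, and let $s$ be a section of $\sigma=\sigma_w$. For each $a$ in its domain, form the pair $(i,b)$, where $i=s(a)$ and $b$ is the least-numbered element with $i\prec b$ and $\tau(b)=a$. These pairs determine $s$.

Each is a cover pair. Otherwise $i\prec c\prec b$ for some $c$. Then $\tau(c)\in U_i$ precedes $c$, which does not come after $\tau(b)=a$. This contradicts $\sigma(i)=a$.

Number the pairs by the position of $a$ in $w$. If $(i',b')$ and $(i,b)$ are two of them and $i'\prec b$, then $\tau(b)\in U_{i'}$, so $\sigma(i')$ does not come after $\tau(b)$. Hence they form a staircase. Apply Lemma 4.3, and Lemma 4.4 with the orders reversed. For each $\tau$ there are at most $|V|^2$ maps $\sigma$, and each satisfies

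$$\prod_{a\in C}(1+|\sigma^{-1}(a)|)\le|V|^2.\tag{4.5}$$

Every factor in (4.4) is at least 2, and $m_a\le|\tau^{-1}(a)|+|\sigma^{-1}(a)|$. This gives (4.3). □

The next lemma is the main estimate. Its bound does not depend on the length of the word, which is why flags of every length can be handled.

**Lemma 4.6:** *For a fixed pair of pieces, the vectors $\Phi(\omega,x_C)$, over all words $\omega$ and all $x_C$, span a space of dimension at most $\rho=(n+1)|V|^{216}$.*

**Proof.** For $i\notin C$, call the other ends of the arcs in $E_i$ the *anchors* of $i$. Let $d_a$ be the number of elements having $a$ as an anchor. Put $k=|C|$ and $\Delta=\prod_{a\in C}(1+d_a)$. Applying (4.3) to both pieces gives

$$2^k\le|V|^4,\qquad\Delta\le|V|^8.\tag{4.6}$$

Form a multigraph $\Gamma$ on $C$ by adding, for each $i\notin C$, one edge between every two distinct anchors of $i$. The degree of $a$ is at most $3d_a$. After rooting its components, a forest is specified by at most one parent edge at each node. Thus $\Gamma$ has at most $\prod_a(1+3d_a)\le\Delta^2$ forests.

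Consider only pairs $(\omega,x_C)$ with $\Phi(\omega,x_C)\ne0$. Let $r_a^\pm$ be the number of strings preceding $x_a$ under $<^\pm$. We attach to $(\omega,x_C)$ a *pattern* with three parts.

*(i) The tied arcs in $E_0$.* There are at most $256^k$ possibilities.

To see this, fix a sign and write $r=r^\pm$. Take a maximal forest among the tied arcs of that sign, ignoring directions. Let $z$ be the sum of $\chi_b-\chi_a$ over its arcs $a\to b$. Then $z\cdot r=0$.

Suppose that a second pair $(\omega',x'_C)$ gives the same $z$. Expanding $z\cdot r$ over its forest gives a sum of nonnegative terms $r_b-r_a$, which must all vanish. So every arc of this sign tied for the second pair is tied for the first. By symmetry, $z$ determines the tied arcs of this sign.

The vector $z$ is a difference of two nonnegative integer vectors, each with sum at most $k$. This leaves at most $\binom{2k}{k}^2\le16^k$ possibilities for each sign.

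*(ii) The comparisons of $x_a$ and $x_b$ under both orders, for every edge $ab$ of $\Gamma$.* There are at most $\Delta^6$ possibilities.

Again fix a sign, and put $z_a=\sum_{ab}\operatorname{sgn}(r_a-r_b)$, summed over the edges at $a$. If $r'$ gives the same $z$, then

$$\sum_{ab}|r_a-r_b|=z\cdot r=\sum_{ab}\operatorname{sgn}(r'_a-r'_b)(r_a-r_b).$$

The comparisons therefore agree wherever $r_a\ne r_b$, and by symmetry they agree everywhere. There are at most $\prod_a(1+6d_a)\le\Delta^3$ vectors $z$ for each sign.

*(iii) A grouping of the edges of $\Gamma$.* The *stem* of an edge $ab$ is the longest common prefix of $x_a$ and $x_b$. Order the edges by nonincreasing stem length, and greedily select a maximal forest $R$. For an edge $e$, let $W_e$ be the edge set of the path in $R$ joining its ends. Let $h(e)$ be the last edge of $W_e$ in this order. We record $R$ and $h$.

The edges $e$ and $h(e)$ have the same stem. Indeed, all strings on the path share the stem of $h(e)$. Since $e$ does not precede $h(e)$, its stem cannot be longer.

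For a section $s$ of $h$, the path $W_{s(t)}$ contains $t$ and no later edge of $R$. By this triangularity, the image of $s$ is independent in the cycle matroid, that is, a forest. Different sections of $h$ have different images, so

$$\prod_{t\in R}(1+|h^{-1}(t)|)\le\Delta^2.\tag{4.7}$$

Triangularity also shows that a full section is the only bijection from $R$ to its image with $t\in W_{s(t)}$ for all $t$. By Lemma 4.4, the pair $(R,h)$ can therefore be encoded by two forests. There are at most $\Delta^4$ possibilities.

Altogether there are at most $256^k\Delta^{10}$ patterns. Fix one. We claim that every entry of every $u_i$ is a fixed affine function of the following *parameters*:

- The number $2^\ell$.
- Three numbers for each $a\in C$. These are $r_a^+$, $r_a^-$, and the number $r_a^0$ of strings preceding $x_a$ in both orders.
- Five numbers for each $t\in R$ whose ends have different strings. Let $\nu$ be its stem, and let $Q_0,Q_1$ be the sets of strings beginning with $\nu0,\nu1$. These sets and their union are intervals in both orders. Four parameters are the numbers $r^\pm(Q_j)$ of strings preceding $Q_j$. The fifth is the number $r_t^0$ of strings preceding $Q_0\cup Q_1$ in both orders.

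If $T\ne\emptyset$, each string counted by $u_i(T)$ is the string of an anchor of $i$. The anchors are pairwise adjacent in $\Gamma$, so (ii) determines $u_i(T)$.

It remains to consider $u_i(\emptyset)$. If $a\to i\to b$ are the arcs at $i$ of sign $\pm$, put

$$\theta^\pm(\xi)=[\xi<^\pm x_b]-[\xi<^\pm x_a],$$

where brackets denote truth values. Replace the first bracket by 1 if the leaving arc is absent, and the second by 0 if the entering arc is absent.

If $x_b<^\pm x_a$ for either sign, which is decided by (ii), then $u_i=0$. Otherwise $u_i(\emptyset)$ is the sum of $\theta^+(\xi)\theta^-(\xi)$ over all strings other than those of the anchors. Including the anchor strings changes the sum by a constant determined by (ii). After expansion, the complete sum is a signed sum of terms $2^\ell$, $r_a^+$, $r_b^-$ and

$$Z(a,b)=|\{\xi\mid \xi<^+x_a,\ \xi<^-x_b\}|,$$

where $a,b$ are anchors of $i$.

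If $x_a=x_b$, then $Z(a,b)=r_a^0$. Otherwise let $e$ be the edge $ab$ contributed by $i$, and put $t=h(e)$. Since $e$ and $t$ have the same stem, $x_a$ and $x_b$ lie in different ones of the sets $Q_0,Q_1$ of $t$. Call them $Q^a$ and $Q^b$; part (ii) determines which is which. Count separately the strings outside both sets, those in $Q^a$, and those in $Q^b$. This gives

$$Z(a,b)=r_t^0+[x_a<^-x_b]\big(r_a^+-r^+(Q^a)\big)+[x_b<^+x_a]\big(r_b^--r^-(Q^b)\big).$$

The brackets are fixed by (ii), so the claim follows.

Apart from $2^\ell$, the vector $u_i$ involves only the parameters of its anchors and of the images under $h$ of its own edges. The factor $u_0$ is fixed by (i). By (3.2), $\Phi$ is therefore a fixed vector-valued polynomial in the parameters. Its degree is at most $n$ in $2^\ell$, at most $d_a$ in each parameter of $a$, and at most $|h^{-1}(t)|$ in each parameter of $t$.

By (4.7), this polynomial has at most $(n+1)\Delta^3(\Delta^2)^5$ coefficient vectors, and all its values lie in their span. Summing over the patterns and using (4.6), we bound the dimension by

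$$(n+1)\,256^k\Delta^{23}\le(n+1)|V|^{216}.\qquad\square$$

**Theorem 4.7:** *For every submodular function $f:2^N\to\mathbf R$ with $f(\emptyset)=0$, the algorithm runs in time polynomial in $n$ and $|V|$. It outputs matrices of order at most $(n+1)|V|^{225}$ satisfying (1.2). In particular, all face numbers of $\mathrm B(f)$, and any prescribed flag number, are computable in time polynomial in $n$ and $|V|$.*

**Proof.** We first check correctness. For a pair of pieces, we have $w^+(x)\in L(H^+)$ and $w^-(x)\in L(H^-)$ exactly when $x$ respects all arcs and every tied arc $a\to b$ has $a<b$. By (3.1) and (3.3), the number of such assignments is

$$\sum_{x_C}\eta\,\Phi(\omega,x_C)=\eta\Big(\sum_y\Lambda_{\omega_\ell,y}\Big)\cdots\Big(\sum_y\Lambda_{\omega_1,y}\Big)e_E.$$

The space found in Step 2-1 contains $e_E$ and is invariant under all these maps. So the matrices of Step 2-2 evaluate this expression. Sum over all vertices and pairs of pieces. Lemmas 4.5 and 4.2 give

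$$\alpha M_{\omega_\ell}\cdots M_{\omega_1}\beta=\varepsilon\,\omega_\ell\cdots\omega_1\mathrm B(f)$$

for every word. By linearity, $\alpha\,p(M_{\mathsf A},M_{\mathsf D})\beta=\varepsilon\,p(\mathsf A,\mathsf D)\mathrm B(f)$ for every noncommutative polynomial $p$. Taking $p=p_{s_1}\cdots p_{s_r}$ and using Lemma 4.1 proves (1.2).

We now bound the time. Step 0 takes $O(n^3|V|)$ time. In Step 1, every accepted partial choice is realized by a linear extension, so the search has no dead ends. It takes time polynomial in $n$ per piece.

By Lemma 4.5, Step 2 is performed at most $|V|^9$ times. Each list has at most $\rho$ vectors, and each vector has $2^{|C|+1}\le2|V|^4$ images. Every vector examined comes from a word of length at most $\rho$. Its factors therefore have integer entries at most $2^\rho$, and the Gram matrices have entries of $O(n\rho)$ bits. Independence tests and coordinates are obtained from these matrices by exact Gaussian elimination in polynomial time.

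The direct sums have order at most $|V|^9\rho$. Step 3 and (1.2) involve only sums and products of total degree $O(n^2)$ in these matrices, so their bit complexity is also polynomial. □

The patterns occur only in the analysis, and the algorithm never lists them. We have not tried to optimize the exponent. Unlike the algorithm of [15], ours uses space that grows with $|V|$.

**Corollary 4.8:** *Under the assumptions of Theorem 4.7, the toric $h$-vector of $\mathrm B(f)$ and any prescribed coefficient of its cd-index are computable in time polynomial in $n$ and $|V|$.*

**Proof.** Put $m=\dim\mathrm B(f)$. The toric polynomials of a $d$-dimensional face $F$ are defined recursively [13, Section 3.16] by

$$h_F(t)=(t-1)^d+\sum_{G\subsetneq F}(t-1)^{d-1-\dim G}g_G(t),$$

where $g_F(t)$ is the part of $(1-t)h_F(t)$ of degree at most $d/2$. For $d=0,\dots,m$, compute the row vectors

$$\mathbf h_d(t)=(t-1)^d\alpha+\sum_{j<d}(t-1)^{d-1-j}\mathbf g_j(t)M_j,$$

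and obtain $\mathbf g_d$ from $\mathbf h_d$ by the same linear rule. The two recursions expand into the same linear combination of flag numbers. Hence $h_{\mathrm B(f)}(t)=\mathbf h_m(t)\beta$ by (1.2).

For noncommuting variables $\mathbf a,\mathbf b$, put

$$\Psi=\sum_{S\subseteq\{0,\dots,m-1\}}\varphi_S\,z_0\cdots z_{m-1},$$

where $z_s=\mathbf b$ for $s\in S$ and $z_s=\mathbf a-\mathbf b$ otherwise. The cd-index is $\Psi$ written as a polynomial in $\mathbf c=\mathbf a+\mathbf b$ and $\mathbf d=\mathbf{ab}+\mathbf{ba}$, which is possible by [2]. Put $\mathbf e=\mathbf a-\mathbf b$, $Y_s=M_s/2$ and $X_s=I-Y_s$. Then (1.2) gives

$$\Psi=\alpha(\mathbf cY_0+\mathbf eX_0)\cdots(\mathbf cY_{m-1}+\mathbf eX_{m-1})\beta.$$

Since $2\mathbf d=\mathbf c^2-\mathbf e^2$, only words in $\mathbf c$ and $\mathbf e^2$ occur. The cd-index results from substituting $\mathbf e^2=\mathbf c^2-2\mathbf d$.

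To extract one coefficient, start with $\alpha_\emptyset=\alpha$. For a cd-word $u$ of degree $j$, where $\mathbf d$ has degree two, put

$$\alpha_{u\mathbf d}=-2\alpha_uX_jX_{j+1},\qquad \alpha_{u\mathbf c}=\alpha_uY_j+\alpha_{u'}X_{j-1}X_j.$$

The last term is present only if $u=u'\mathbf c$. The coefficient of a word $u$ of degree $m$ is $\alpha_u\beta$, and computing it requires only the prefixes of $u$. □

## 5. Unbounded Base Polyhedra and Intersections

If $f$ is defined only on the ideals of a poset, its base polyhedron may be unbounded. Vertex enumeration extends to this setting [15, Section 5]. Lemma 4.3 does not, because a cover pair may give a ray instead of a new vertex. The following polar form of the order polytope argument (cf. [10]) shows that the difficulty is real.

**Proposition 5.1:** *Counting the facets of a base polyhedron defined on the ideals of a given poset is #P-hard, even if the polyhedron has one vertex.*

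**Proof.** Add a least and a greatest element to a poset $Q$, and put $f=0$ on the ideals of the resulting poset. The base polyhedron is a pointed cone. Modulo $\chi_N$, its polar is generated by the vectors $\chi_X$ of the nonempty proper ideals.

These are distinct 0/1 vectors with value 1 at the least element and 0 at the greatest. Each therefore spans its own extreme ray. So the facets correspond to the ideals of $Q$, and counting these is #P-hard [12]. □

The restriction to a single base polyhedron is also needed.

**Proposition 5.2:** *Counting the faces of the intersection of two partition matroid base polytopes is #P-hard under Turing reductions, even when its vertices are given.*

**Proof.** Take a bipartite graph with sides $X,Y$ and nonempty edge set $J$. Replace each edge by $p\ge1$ parallel copies, obtaining $J_p$. Let $\delta(u)$ be the set of copies incident to a node $u$, and give $u$ a set $K_u$ of $q\ge1$ new elements. Consider the polytope

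$$z\ge0,\qquad z(J_p)=1,\qquad z(K_u)=z(\delta(u))\quad(u\in X\cup Y).$$

Replacing $z_j$ by $1-z_j$ on all the sets $K_u$ turns it into the intersection of two partition matroid base polytopes. The first matroid has a class $\delta(u)\cup K_u$ of rank $q$ for each $u\in X$, and a class $\bigcup_{u\in Y}K_u$ of rank $q|Y|-1$. The second is obtained by exchanging $X$ and $Y$.

In the original coordinates, faces correspond to supports of feasible points. A support consists of a nonempty subset of $J_p$ and a nonempty subset of $K_u$ for each node $u$ that it covers. Hence there are $pq^2|J|$ vertices, and they are easy to list.

The number of faces, including the empty face, is $\Theta(2^p-1,2^q-1)$, where

$$\Theta(s,t)=\sum_{J'\subseteq J}s^{|J'|}t^{\operatorname{cov}(J')}$$

and $\operatorname{cov}(J')$ is the number of nodes covered by $J'$. Polynomially many small values of $p$ and $q$ determine $\Theta$ by interpolation. By inclusion and exclusion, $2^{|X|+|Y|}\Theta(-1,1/2)$ is the number of independent sets of the graph. Counting these in bipartite graphs is #P-hard [12]. □

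## References

[1] M. Aguiar, F. Ardila, Hopf monoids and generalized permutahedra, Memoirs of the American Mathematical Society **289** (2023).

[2] M. M. Bayer, A. Klapper, A new index for polytopes, Discrete & Computational Geometry **6** (1991) 33–47.

[3] R. E. Bixby, W. H. Cunningham, D. M. Topkis, The partial order of a polymatroid extreme point, Mathematics of Operations Research **10** (1985).

[4] J. A. De Loera, D. C. Haws, M. Köppe, Ehrhart polynomials of matroid polytopes and polymatroids, Discrete & Computational Geometry **42** (2009) 670–702.

[5] D. Dhar, Self-organized critical state of sandpile automaton models, Physical Review Letters **64** (1990) 1613–1616.

[6] M. E. Dyer, The complexity of vertex enumeration methods, Mathematics of Operations Research **8** (1983) 381–402.

[7] L. Ferroni, B. Schröter, Face enumeration for split matroid polytopes, Combinatorics, Probability and Computing (2025), arXiv:2310.05487.

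[8] S. Fujishige, Submodular Functions and Optimization, Annals of Discrete Mathematics 47, North-Holland, 1991.

[9] S. Kim, Flag enumerations of matroid base polytopes, Journal of Combinatorial Theory, Series A **117** (2010) 928–942.

[10] N. Linial, Hard enumeration problems in geometry and combinatorics, SIAM Journal on Algebraic and Discrete Methods **7** (1986) 331–335.

[11] A. Postnikov, V. Reiner, L. Williams, Faces of generalized permutohedra, Documenta Mathematica **13** (2008) 207–273.

[12] J. S. Provan, M. O. Ball, The complexity of counting cuts and of computing the probability that a graph is connected, SIAM Journal on Computing **12** (1983) 777–788.

[13] R. P. Stanley, Enumerative Combinatorics, Volume 1, 2nd ed., Cambridge University Press, 2012.

[14] W.-G. Tzeng, A polynomial-time algorithm for the equivalence of probabilistic automata, SIAM Journal on Computing **21** (1992) 216–227.

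[15] P. Zhan, A polynomial algorithm for enumerating all vertices of a base polyhedron, Journal of the Operations Research Society of Japan **40**, No. 3 (1997).
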